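# The Price of a Universal Quadratic Storage in Selective SSMs Is a Type 2 Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective state-space model (SSM) can be certified passive by a linear matrix inequality (LMI), which asks for one quadratic storage function valid under every selection schedule. We determine how conservative this certificate is. A large enough skip connection makes a Mamba-type layer passive, and a possibly larger one makes it certifiable. We show that the ratio of these two thresholds is governed by the Gaussian type 2 constant $T$ of the token set. For time-invariant continuous-time layers with linear selection, the ratio is at most $T^2$ in every state dimension. For every token set, some layer attains this bound up to an absolute constant. For the discrete scan with prescribed step sizes and a symmetric convex token set, the worst ratio is exactly $T^2$. The value of $T^2$ is $1$ for a sphere, about $2\ln d$ for a $d$-dimensional cube, and $1+2(d-1)/\pi$ for one-hot tokens. Letting the schedule choose the step size weakens the continuous-time bound by at most a factor of two. In the discrete scan it destroys every such bound: a scan can be passive with no skip, yet need an arbitrarily large skip to be certified.

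## 1 Introduction

A channel of Mamba (Gu & Dao, 2024) writes into its state and reads from it along token-dependent directions. A scalar gate sets the speed of its clock. In continuous time, such layers have the form

$$
\dot h=\Delta(x)Ah+B(x)u,\qquad y=C(x)h+Du, \tag{1}
$$

with state $h(t)\in\mathbb R^N$, selection signal $x(t)\in\mathcal X$, port input $u(t)$ and scalar skip $D\ge0$.

Zubić & Scaramuzza (2026) proposed treating $x$ and $u$ as independent and requiring passivity for all pairs $(x,u)$. Their parametric LMI, and the regularizer derived from it, rest on the further hypothesis that the storage function is quadratic. They describe this hypothesis as strong. We ask how strong it is.

The skip connection, which appears in their discrete scan, gives a scale on which to answer. Let $D_{\rm pass}$ be the threshold above which some storage function works for all schedules. Let $D_{\rm quad}$ be the threshold above which a quadratic one does. Between the two, the layer is passive but no storage matrix certifies it. We show that the worst case of $D_{\rm quad}/D_{\rm pass}$ is governed by a classical invariant of normed spaces, the type 2 constant $T(\mathcal X)$ of the norm generated by the tokens.

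| Known ingredient | What is proved here |
|---|---|
| Maurey's extension argument and the KYP lemma | Passivity gives a constant quadratic storage after multiplying the skip by $T^2$ |
| Dvoretzky–Rogers bases and Gaussian concentration | For every token set, time-invariant diagonal layers need a factor of order $T^2$ |
| Random Euclidean subspaces | The exact factor $T^2$ for scans with prescribed steps |
| Hadamard matrices | No finite factor for scans with selected steps |

*Table 1: Classical tools and their use in this paper.*

Our contributions are the following.

1. **A converse to the LMI certificate.** We bound $D_{\rm quad}/D_{\rm pass}$ by a squared type 2 constant for every layer (1), without changing its dynamics (Theorem 4.1). For a continuous-time Mamba channel with tokens on a sphere and a free gate, the bound is $2$.
2. **Optimality for every token set.** The order $T(\mathcal X)^2$ is attained with a real diagonal $A$, linear selection and a constant step, even against time-varying storage matrices (Theorem 5.1). This is the main technical result.
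3. **The exact constant for the scan.** With prescribed steps and a symmetric convex token set, the supremum of the ratio equals $T(\mathcal X)^2$ (Theorem 6.1).
4. **A failure caused by sampling.** With selected steps, a scan can have $D_{\rm pass}=0$ and $D_{\rm quad}$ arbitrarily large (Theorem 6.2).

**Reading guide.** Section 3 defines the thresholds and the type constant. Sections 4 and 5 treat continuous time, and Section 6 treats the scan. The main text gives proof sketches, and Appendix A gives complete proofs.

## 2 Related Work

### 2.1 Passivity of Selective and Time-Varying Systems

Storage functions go back to Willems (1972). Morandin & Hinsen (2024) prove that every passive linear time-varying system has a quadratic storage. They also show that every storage matrix is locally absolutely upper semicontinuous ($\mathrm{AUC}_{\rm loc}$). For a selective SSM, this yields a separate matrix function for each schedule. Zubić & Scaramuzza (2026) derive consequences of assuming that one matrix function serves all schedules. We measure the cost of that assumption.

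### 2.2 Conservatism of Quadratic Certificates

Exact descriptions of the gain of a switched system use non-quadratic storage functions (Hirata & Hespanha, 2010). For stability, ellipsoids approximate the joint spectral radius within a factor $\sqrt N$ (Ando & Shih, 1998; Blondel et al., 2005).

The closest input–output result that we know is Theorem 3.4 of Philippe et al. (2016). It gives a quadratic storage for a discrete switched system if the gain bound still holds after $A$ and $B$ are multiplied by $\sqrt N$. This hypothesis excludes slowly decaying modes, which are what give an SSM its long memory. For the structured class (1), our bound leaves the dynamics unchanged, and under linear selection it does not involve $N$.

### 2.3 Type 2 and Quadratic Forms

Our upper bound adapts the Gaussian argument behind the extension theorem of Maurey (1974). Related arguments appear in the domination of quadratic forms (Kalton et al., 2008) and in quadratic optimization (Nemirovski et al., 1999; Bhattiprolu et al., 2021). Averaging over time shifts is familiar from the lossless S-procedure (Megretski & Treil, 1993).

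The lower bound is more delicate. Extension of Hilbert-valued operators is known to imply *weak* type 2 (Milman & Pisier, 1986; see Casazza & Nielsen, 1999), which does not give the order we need. Theorem 6.1 uses random Euclidean subspaces of a direct sum, in the tradition of Figiel et al. (1977), and implements them with nonuniform steps. That device is unavailable to a time-invariant layer. Theorem 5.1 therefore needs a different construction (Proposition 5.2).

## 3 Preliminaries: Skip Thresholds and Token Geometry

### 3.1 Notation

Systems are real, and $|\cdot|$ is the Euclidean norm. The $\gamma_j$ are independent standard Gaussians, and the $\varepsilon_k$ are independent uniform signs. We write $G_\Sigma$ for a centered Gaussian vector with covariance $\Sigma$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.2 System Definition and Thresholds

In (1), the set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, and $A$ is Hurwitz. The maps $\Delta,B,C$ are bounded and Borel, with $\inf\Delta>0$. The signals $u$ and $y$ have the same dimension. Every Borel schedule $x(\cdot)$ and every $u\in L^2_{\rm loc}$ is admissible. A freely chosen gate can be included as an extra coordinate of $x$.

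**Definition 3.1 (Universal storage).** A *universal storage* is a function $V:[0,\infty)\times\mathbb R^N\to[0,\infty)$ with $V(t,0)=0$ such that

$$
V(t_1,h(t_1))-V(t_0,h(t_0))\le\int_{t_0}^{t_1}u^\top y\,dt
$$

along all admissible trajectories. The threshold $D_{\rm pass}$ is the infimum of the skips $D\ge0$ for which one exists. The threshold $D_{\rm quad}$ is the same infimum restricted to $V=\frac12h^\top Q(t)h$.

**Lemma 3.2 (Passivity from rest).** $D_{\rm pass}$ is the least $D\ge0$ for which $\int_0^{t_1}u^\top y\,dt\ge0$ along all trajectories with $h(0)=0$.

### 3.3 The Type Constant of a Set

A bounded set $K\ne\{0\}$ defines a norm on its span by

$$
\|z\|_K=\inf\Big\{\sum|c_j|:\ z=\sum c_jx_j,\ x_j\in K\Big\}.
$$

Its *Gaussian type 2 constant* $T(K)$ is the least $T$ such that

$$
\mathbb E\Big\|\sum\gamma_jz_j\Big\|_K^2\le T^2\sum\|z_j\|_K^2
$$

for all finite families $(z_j)$. Let $\mathcal P_K$ be the compact convex set of positive semidefinite forms $P$ on $\operatorname{span}K$ with $x^\top Px\le1$ on $K$. For a covariance $\Sigma$ on that span, put

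$$
\tau_K(\Sigma)=\max_{P\in\mathcal P_K}\operatorname{tr}(P\Sigma).
$$

We drop the subscript when $K=\mathcal X$. The following facts are standard.

**Lemma 3.3 (Properties of the type constant).**

(a) $\tau_K(zz^\top)=\|z\|_K^2$, and $T(K)^2=\sup_{\Sigma\neq0}\mathbb E\|G_\Sigma\|_K^2/\tau_K(\Sigma)$.

(b) Linear images do not increase $T$. Moreover $T(K_1\cup K_2)^2\le T(K_1)^2+T(K_2)^2$ and $T(K)^2\le\dim\operatorname{span}K$.

(c) The constant takes the values in Table 2.

| Token set in $\mathbb R^d$ | $T(\mathcal X)^2$ |
|---|---|
| Euclidean sphere or ball | $1$ |
| Cube $[-1,1]^d$ | $\mathbb E\max_{i\le d}\gamma_i^2\sim2\ln d$ |
| One-hot vectors, or the $\ell_1$ ball | $1+\frac2\pi(d-1)$ |

*Table 2: Type constants of common token sets.*

## 4 Quadratic Storage from Passivity

The relevant set for (1) records which write and read directions can occur together:

$$
K=\Big\{\Delta(x)^{-1/2}\big(B(x)e,\ C(x)^\top e\big):\ x\in\mathcal X,\ |e|=1\Big\}\subset\mathbb R^{2N}.
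$$

We exclude the trivial case $K=\{0\}$.

**Theorem 4.1 (Converse to the parametric LMI).** For every $D>T(K)^2D_{\rm pass}$, there are a constant matrix $Q\succ0$ and a number $\beta>0$ such that

$$
\begin{bmatrix}\Delta(x)(QA+A^\top Q)+2\beta I&QB(x)-C(x)^\top\\ B(x)^\top Q-C(x)&-2DI\end{bmatrix}\preceq0\qquad\text{for all }x\in\mathcal X. \tag{2}
$$

In particular, $D_{\rm pass}\le D_{\rm quad}\le T(K)^2D_{\rm pass}$.

*Proof sketch.* A change of clock removes the gate. Fast switching then produces any write–read pair $z$, at a skip cost of $D\|z\|_K^2$. Testing passivity on Gaussian combinations of shifted signals lets us replace $\|z\|_K^2$ by one quadratic form, losing a factor $T(K)^2$. The KYP lemma solves the time-invariant problem that remains. See Appendix A.2.

**Corollary 4.2 (Explicit factors).**

(a) Every layer (1) satisfies $D_{\rm quad}\le2N\,D_{\rm pass}$.

(b) With a scalar port and $n$ selection values, $D_{\rm quad}\le\big(1+\frac2\pi(n-1)\big)D_{\rm pass}$.

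(c) Consider the Mamba channel

$$
\dot h=\Delta\,(Ah+W_Bx\,u),\qquad y=(W_Cx)^\top h+Du, \tag{3}
$$

where $u$ is scalar and the schedule selects $(\Delta,x)\in[\Delta_-,\Delta_+]\times\mathcal X$. Then $D_{\rm quad}\le2T(\mathcal X)^2D_{\rm pass}$. The factor $2$ can be dropped if $\Delta_-=\Delta_+$.

**ML implication.** *For tokens ranging over a sphere, the continuous-time LMI loses at most a factor of two, and it loses nothing at constant step. This holds for every state dimension and every range of decay rates.*

## 5 Necessity of the Type Factor

We now consider *linear diagonal layers*. These are channels (3) with $\Delta\equiv1$ and $A$ diagonal with negative entries.

### 5.1 A Lower Bound for Every Token Set

**Theorem 5.1 (Type 2 governs the gap).** There is an absolute constant $c>0$ such that, for every token set $\mathcal X$,

$$
c\,T(\mathcal X)^2\le\sup\frac{D_{\rm quad}}{D_{\rm pass}}\le T(\mathcal X)^2.
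$$

The supremum runs over linear diagonal layers with $D_{\rm pass}>0$, of any state dimension.

A time-invariant layer can release energy along a chosen direction $v_k$ at a frequency $\omega_k$, while absorbing energy elsewhere. The schedule may distribute its power among these frequencies in any way. We therefore need directions for which *every* distribution of power produces a signal of large norm.

**Proposition 5.2 (A frame with no cheap combination).** For every $\mathcal X$ there are $v_1,\dots,v_M\in\mathbb C^d$ such that $\tau\big(\sum_k\operatorname{Re}(v_kv_k^*)\big)\le M$ and

$$
\mathbb E\Big\|\sum_ka_k\operatorname{Re}(e^{i\phi_k}v_k)\Big\|\gtrsim T(\mathcal X)\,|a|\qquad\text{for all }a\in\mathbb R^M,
$$

where the $\phi_k$ are independent uniform phases.

*Proof sketch.* We split a nearly extremal Gaussian vector into orthogonal levels, according to the size of the norm on each level.

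If the top level carries a fixed share of the expected norm, we take independent Gaussian samples. We give each sample an imaginary part that makes sparse combinations expensive.

Otherwise we keep every second level and sample along a tree. Each level then has few enough distinct samples for concentration to hold uniformly. A martingale keeps the amplitudes of all levels comparable at once. See Appendix A.3. Appendix A.4 turns the frame into a layer.

**ML implication.** *Across a family of token sets, the LMI is uniformly accurate within a constant factor if and only if their type constants are bounded. One-hot tokens lose a factor of order $d$, and coordinatewise bounded tokens lose a factor of order $\log d$.*

### 5.2 Dependence on the State Dimension

The layers in Theorem 5.1 may have many states. A separate example shows that Corollary 4.2(a) has the right order. It uses a scalar state matrix, as in Mamba-2 (Dao & Gu, 2024).

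**Proposition 5.3 (A gap linear in $N$).** For every $N$, some linear diagonal layer with $A=-I_N$ and one-hot tokens in $\mathbb R^N$ has $0<D_{\rm pass}\le1$ and $D_{\rm quad}\gtrsim N$.

*Proof sketch.* The layer releases energy only along a Kashin subspace, whose vectors all have large $\ell_1$ norm. See Appendix A.5.

## 6 From Continuous Time to the Discrete Scan

The scan implemented in Mamba is

$$
h_{k+1}=e^{\Delta_kA}h_k+\Delta_kW_Bx_ku_k,\qquad y_k=(W_Cx_k)^\top h_{k+1}+Du_k, \tag{4}
$$

where $A$ is diagonal with negative entries. A universal storage is now a sequence of functions $V_k\ge0$ with $V_k(0)=0$ such that

$$
V_{k+1}(h_{k+1})-V_k(h_k)\le u_ky_k
$$

for all states, inputs and selections. The thresholds are defined as before. For $V_k=\frac12h^\top Q_kh$, this is the sampled LMI of Zubić & Scaramuzza (2026), with a storage matrix that may vary in time.

### 6.1 Prescribed Steps

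First let $\Delta_1,\dots,\Delta_n>0$ be fixed in advance, so that the storage may depend on them. The schedule selects only the tokens.

**Theorem 6.1 (Exact constant).** Let $\mathcal X$ be a symmetric convex body. Every scan with prescribed steps satisfies $D_{\rm quad}\le T(\mathcal X)^2D_{\rm pass}$. Over all horizons, step sequences and parameters with $D_{\rm pass}>0$,

$$
\sup\frac{D_{\rm quad}}{D_{\rm pass}}=T(\mathcal X)^2.
$$

For an arbitrary token set, both statements hold among scans with $W_C^\top W_B=0$.

*Proof sketch.* The upper bound follows the argument for Theorem 4.1, with dynamic programming in place of the KYP lemma. For the lower bound, generic steps give each pair of positions its own time lag. A diagonal scan can then realize a quadratic form adapted to a random subspace of token sequences. See Appendix A.6.

### 6.2 Selected Steps

Now let the schedule choose each $\Delta_k\in[\Delta_-,\Delta_+]$. The storage may depend on $k$, but it must serve all step sequences.

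**Theorem 6.2 (No bound after sampling).** Let $0<\Delta_-<\Delta_+$ and $R>0$. There is a scan (4) with selected steps and $\mathcal X=\{1\}$ that has a universal storage at $D=0$, while $D_{\rm quad}\ge R$.

*Proof sketch.* We store the entries of an $m\times m$ Hadamard matrix in the impulse response, at sums of two admissible steps. In any one schedule, each input meets at most one of these entries. A quadratic storage must account for the whole matrix, which costs order $\sqrt m$. See Appendix A.7.

**ML implication.** *The sampled LMI can be far more conservative than its continuous-time counterpart, for which the same selections lose at most a factor of two. A violation that persists for every storage matrix does not show that a scan can generate energy.*

## 7 Conclusion

The cost of requiring a universal quadratic storage is set by the geometry of the tokens. In the worst case it has order $T(\mathcal X)^2$ in continuous time, and it equals $T(\mathcal X)^2$ for the scans of Theorem 6.1. Selecting the step size after sampling makes it unbounded.

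These results have limits. They are worst-case statements and do not estimate the gap in trained networks. They use the independence of $x$ and $u$, and they do not cover layers with several independent gates. We have also not determined the best constant $c$ in Theorem 5.1.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 3.2 and 3.3

**Lemma 3.2.** A universal storage forces the supply from rest to be nonnegative. Conversely, suppose that this supply is nonnegative at a real skip $D_0$, and let $D>D_0$. The free output from a state $h$ has $L^2$ norm at most $c_0|h|$, with $c_0$ independent of the schedule. Hence the supply from $h$ is at least

$$
(D-D_0)\|u\|_{L^2}^2-c_0|h|\,\|u\|_{L^2}.
$$

The available storage $V(h)=\sup\big(-\int u^\top y\big)$, taken over all finite trajectories from $h$, is therefore finite. It is nonnegative and vanishes at $0$. It satisfies the dissipation inequality because trajectories can be concatenated. The same argument applies to scans. ∎

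**Lemma 3.3.** For $P\in\mathcal P_K$, the seminorm $(z^\top Pz)^{1/2}$ is at most $\|z\|_K$. The square of a norming functional attains equality, so $\tau_K(zz^\top)=\|z\|_K^2$.

The convex set $\operatorname{conv}\{xx^\top:x\in K\}-\{S\succeq0\}$ contains $0$ in its interior and has polar $\mathcal P_K$. The bipolar theorem gives

$$
\tau_K(\Sigma)=\inf\Big\{\sum p_j:\ \Sigma\preceq\sum p_jx_jx_j^\top,\ p_j\ge0,\ x_j\in K\Big\}.
$$

Now $\mathbb E\|G_\Sigma\|_K^2$ increases with $\Sigma$, and $\tau_K(\sum z_jz_j^\top)\le\sum\|z_j\|_K^2$. It follows that

$$
T(K)^2\le\sup_\Sigma\frac{\mathbb E\|G_\Sigma\|_K^2}{\tau_K(\Sigma)}\le\sup_{x_j\in K,\ \sum p_j=1}\mathbb E\Big\|\sum\sqrt{p_j}\,\gamma_jx_j\Big\|_K^2\le T(K)^2.
$$

This proves (a). The third expression gives the claim about linear images. With the Minkowski and Cauchy–Schwarz inequalities, it also gives the claim about unions. John's theorem gives the dimension bound.

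Euclidean norms have $T=1$. For one-hot vectors, the expectation in the third expression is $1+\frac2\pi\big((\sum_{i\le d}\sqrt{p_i})^2-1\big)$, which is largest for uniform $p$.

For the cube, the Gaussian vectors in that expression have coordinate variances at most $1$. The inequality $\mathbb P(\max_i|G_i|\le s)\ge\prod_i\mathbb P(|G_i|\le s)$ of Šidák (1967) shows that independent standard coordinates are extremal. Uniform weights on the vertices produce them. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Write $D_0=D_{\rm pass}$ and $T=T(K)$. For $z=(v,w)\in L^2([0,\infty);\operatorname{span}K)$, define

$$
\mathcal E(z)=\int_0^\infty w^\top h\,ds,\qquad h'=Ah+v,\quad h(0)=0.
$$

This is a bounded, shift-invariant quadratic form.

**1. Removing the gate.** Suppose that $z=r\Delta(x)^{-1/2}(B(x)e,C(x)^\top e)$ on an interval of length $\ell$. In (1), hold the token $x$ and the input $u=r\sqrt{\Delta(x)}\,e$ for a time $\ell/\Delta(x)$. The state follows the same path, and the supply is $\int(w^\top h+Dr^2)\,ds$.

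A general value of $z$ is a sum $\sum c_jk_j$ with $k_j\in K$ and $c_j\ge0$, where $r=\sum c_j$ is arbitrarily close to $\|z\|_K$. Switch rapidly among the values $rk_j$, with time fractions $c_j/r$. As the switching period tends to zero, the signals converge weakly and the states converge uniformly on bounded intervals. Lemma 3.2 therefore gives

$$
\mathcal E(z)+D_0\int\|z\|_K^2\,ds\ge0 \tag{5}
$$

for all compactly supported step functions $z$.

**2. Replacing the norm by a quadratic form.** Take step functions $z_1,\dots,z_M$ supported in $[0,S]$, with breakpoints in a grid $\eta\mathbb Z$. Put

$$
\Sigma=\sum_i\int z_iz_i^\top ds,\qquad Z(s)=\sum_{i=1}^M\sum_{l=1}^L\gamma_{il}\,z_i(s-l\eta).
$$

The signal $Z$ is supported in $[0,S+L\eta]$, and $\operatorname{Cov}Z(s)\preceq\Sigma/\eta$. Taking expectations in (5) and using Lemma 3.3(a) gives

$$
L\sum_i\mathcal E(z_i)+D_0T^2(L+S/\eta)\,\tau_K(\Sigma)\ge0.
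$$

Divide by $L$ and let $L\to\infty$. Replacing $z_i$ by $\sqrt{\mu_i}z_i$, we obtain, for every probability vector $\mu$,

$$
\max_{P\in\mathcal P_K}\sum_i\mu_i\Big[\mathcal E(z_i)+D_0T^2\int z_i^\top Pz_i\,ds\Big]\ge0.
$$

By the minimax theorem, one $P$ makes all $M$ brackets nonnegative. By compactness of $\mathcal P_K$, one $P$ works for all step functions with rational breakpoints. By density, it works for all $z\in L^2$.

**3. Constructing the storage.** Choose a positive definite $P_0\in\mathcal P_K$ and set

$$
P'=D_0T^2P+(D-D_0T^2)P_0\in D\,\mathcal P_K.
$$

The form $\mathcal E(z)+\int z^\top P'z$ is coercive on $L^2$.

We use the strict KYP lemma (Rantzer, 1996, Theorem 1), which needs no controllability. By Plancherel's theorem it has the following form. Let $A$ be Hurwitz, and let $\sigma(h,z)$ be a quadratic form whose integral along $h'=Ah+Jz$, $h(0)=0$, is coercive in $z\in L^2$. Then $h^\top Q(Ah+Jz)-\sigma(h,z)$ is negative definite for some symmetric $Q$.

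Thus, for some $Q$ and some $\beta'>0$,

$$
h^\top Q(Ah+v)\le w^\top h+z^\top P'z-\beta'|h|^2.
$$

Taking $z=0$ shows that $Q\succ0$, since $A$ is Hurwitz. Now take $z=(B(x)u,C(x)^\top u)/\Delta(x)$, for which $z^\top P'z\le D|u|^2/\Delta(x)$. Multiplying by $\Delta(x)$ gives (2) with $\beta=\beta'\inf\Delta$. ∎

**Corollary 4.2.** Part (a) is the dimension bound of Lemma 3.3. In (b), $K$ is a linear image of $\{\pm e_1,\dots,\pm e_n\}$.

In (c), $K$ consists of the points $\pm(sW_Bx,s^{-1}W_Cx)$ with $s=\sqrt\Delta\in[s_-,s_+]$. Write

$$
(s,1/s)=\alpha_-(s_-,1/s_-)+\alpha_+(s_+,1/s_+),\qquad\alpha_\pm\ge0.
$$

Multiplying the two coordinates gives $1\ge(\alpha_-+\alpha_+)^2$. Hence the points with $s=s_\pm$ generate the same norm as $K$. They form two linear images of $\pm\mathcal X$, or one if $s_-=s_+$. Apply Lemma 3.3(b). ∎

### A.3 Proof of Proposition 5.2

We first show that a fixed Gaussian sample, combined with random signs, imitates a fresh Gaussian vector for many coefficient vectors at once.

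**Lemma A.1 (Uniform sampling).** Let $f$ be an $r$-Lipschitz function on a Euclidean space, and let $G,g_1,\dots,g_M$ be independent standard Gaussian vectors in that space. Let $0<\eta\le M^{-1/2}$, and let $L\ge1$ be an integer. With probability at least $1-4^{-L}$, every $b\in(\eta\mathbb Z)^M$ with $|b|\le1$ and $\|b\|_\infty<2^L\eta$ satisfies

$$
\Big|\mathbb E_\varepsilon f\Big(\sum b_k\varepsilon_kg_k\Big)-\mathbb Ef(|b|G)\Big|\lesssim rL^{3/2}.
$$

*Proof.* For $0\le l\le L$, let $b^l$ be $b$ with its entries of modulus below $2^l\eta$ set to zero. Put $s_l=|b-b^l|$ and

$$
F_l=\mathbb E_{\varepsilon,G}\,f\Big(\sum b^l_k\varepsilon_kg_k+s_lG\Big).
$$

We must bound $|F_0-F_L|$. Fix $l<L$ and let $t=(2^l\eta)^{-2}$. If $t<1$, then $b^l=0$ and $F_l=F_{l+1}$. So assume $t\ge1$.

Consider the vectors $g_k$ with $2^l\eta\le|b_k|<2^{l+1}\eta$. As a function of these vectors, $F_l$ is $2r/\sqrt t$-Lipschitz, because

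$$
\mathbb E_\varepsilon\Big|\sum b_k\varepsilon_ky_k\Big|\le\Big(\sum b_k^2|y_k|^2\Big)^{1/2}.
$$

Its mean over them is $F_{l+1}$. Gaussian concentration gives

$$
\mathbb P\big(|F_l-F_{l+1}|>c_1r\sqrt L\big)\le2e^{-c_1^2Lt/8}.
$$

This event depends on $b$ only through the pair $(b^l,s_l)$, so we count such pairs. The vector $b^l$ has at most $t$ nonzero entries, and $M\le\eta^{-2}\le4^Lt$. The number of supports is therefore at most $4^{Lt}(1+4^{-L})^M\le(4^Le)^t$. Each entry has at most $2^{L+1}$ values, and $s_l^2/\eta^2$ is an integer in $[0,4^Lt]$.

There are thus $e^{O(Lt)}$ pairs. Take $c_1$ large, apply a union bound over the pairs and over $l$, and sum the $L$ increments. ∎

We now prove the proposition. Write $T=T(\mathcal X)$. If $T$ is below a fixed absolute constant, a single real vector of norm one suffices. So we assume that $T$ is large.

**1. Normalization.** Choose $\Sigma$ with $\tau(\Sigma)=1$ and $\mathbb E\|G_\Sigma\|^2\ge T^2/2$. We work in the range of $\Sigma$, with the Euclidean structure in which $G=G_\Sigma$ is standard. Lemma 3.3(a) gives $\|z\|\le|z|$, and the Gaussian Poincaré inequality then gives $\mathbb E\|G\|\ge T/2$. Every orthogonal projection $G'$ of $G$ satisfies $\mathbb E\|G'\|^2\le T^2$.

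It suffices to find real vectors $\theta_k,\sigma_k$ for $k\le M$ such that

$$
\sum_k(\theta_k\theta_k^\top+\sigma_k\sigma_k^\top)\preceq65MI \tag{6}
$$

and, for every unit vector $a$,

$$
\max\Big\{\mathbb E\Big\|\sum a_k\varepsilon_k\theta_k\Big\|,\ \mathbb E\Big\|\sum a_k\varepsilon_k\sigma_k\Big\|\Big\}\gtrsim T. \tag{7}
$$

Indeed, take $v_k=(\theta_k+i\sigma_k)/\sqrt{65}$. The sign of $\cos\phi_k$, the sign of $\sin\phi_k$ and the pair of their moduli are independent. Conditioning on either family of signs and applying Jensen's inequality loses only a factor $2/\pi$.

**2. Counting directions.** Following Dvoretzky & Rogers (1950), choose orthonormal vectors $e_1,e_2,\dots$ successively, each maximizing $\|\cdot\|$ among the unit vectors orthogonal to its predecessors. Put $n(r)=\#\{i:\|e_i\|>r\}$ and $p=\lceil2\pi T^2\rceil$. We claim that

$$
n(r)\le(4T/r)^p\qquad(0<r\le1). \tag{8}
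$$

We use the argument of König & Tzafriri (1981) that derives finite cotype from type. Given vectors $y_\xi$ indexed by $\xi\in\{\pm1\}^p$, set

$$
Y=\sum_\xi\varepsilon_\xi y_\xi,\qquad Y_j=\sum_\xi\xi_j\varepsilon_\xi y_\xi.
$$

Each $Y_j$ has the law of $Y$. For $\zeta\in\{\pm1\}^p$, the coefficient of $\varepsilon_\zeta y_\zeta$ in $\sum_j\zeta_jY_j$ is $p$, so $\mathbb E\|\sum_j\zeta_jY_j\|^2\ge p^2\|y_\zeta\|^2$. Second moments of sign sums are at most $\pi/2$ times those of the corresponding Gaussian sums. Averaging over $\zeta$ therefore gives

$$
p^2\operatorname{avg}_\zeta\|y_\zeta\|^2\le\tfrac\pi2T^2p\,\mathbb E\|Y\|^2.
$$

Hence $\mathbb E\|Y\|^2\ge4\operatorname{avg}_\zeta\|y_\zeta\|^2$. By iteration on groups, a sign sum of $2^{ps}$ vectors of norm at least $r$ has second moment at least $4^sr^2$. If $n(r)\ge2^{ps}$, it follows that $4^sr^2\le\frac\pi2T^2$. Taking the largest such $s$ proves (8).

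**3. Levels.** Let $\rho_1$ be a power of two in $[T^{-18}/2,T^{-18}]$, and set $\rho_{j+1}=\rho_j^{2p}$. By (8), $n(\rho_j)\le1/\rho_{j+1}$. Define

$$
W_0=\operatorname{span}\{e_i:\|e_i\|>\rho_1\},\qquad W_j=\operatorname{span}\{e_i:\rho_{j+1}<\|e_i\|\le\rho_j\}.
$$

For $j\ge1$,

$$
\|z\|\le\rho_j|z|\ \text{ on }W_j,\qquad\dim(W_0+\dots+W_j)\le1/\rho_{j+2}. \tag{9}
$$

Let $G_j$ be the component of $G$ in $W_j$. At least one of $G_0$, $\sum_{j\text{ odd}}G_j$ and $\sum_{j\ge2\text{ even}}G_j$ has expected norm at least $T/6$.

**4. The top level.** Suppose that $\mathbb E\|G_0\|\ge T/6$. Put $M=\dim W_0$ and $\sigma_k=\sqrt M\,e_k$. Draw the $\theta_k$ as independent copies of $G_0$. An $M\times M$ standard Gaussian matrix has expected operator norm at most $2\sqrt M$, so (6) holds with probability at least $3/4$.

Fix a sample for which (6) holds together with the conclusion of Lemma A.1, applied with

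$$
f=\|\cdot\|,\qquad\eta=1/(2\sqrt M),\qquad L=\lceil\log_2(2T/\rho_1)\rceil\lesssim\log T.
$$

Let $|a|=1$. If $\sqrt M\|a\|_\infty\ge T/\rho_1$, then the second term in (7) is at least $\max_k\|a_k\sigma_k\|\ge T$. Otherwise, round $a$ toward zero to $b\in(\eta\mathbb Z)^M$. Then $|b|\ge1/2$ and $\|b\|_\infty<2^L\eta$. The contraction principle for sign sums and Lemma A.1 give

$$
\mathbb E\Big\|\sum a_k\varepsilon_k\theta_k\Big\|\ge\mathbb E\Big\|\sum b_k\varepsilon_k\theta_k\Big\|\ge\frac T{12}-O(\log^{3/2}T).
$$

This proves (7) in this case.

**5. The lower levels: construction.** In the remaining case there is a finite set $\mathcal J$ of positive integers of equal parity such that $\mathbb E\|\sum_{j\in\mathcal J}G_j\|\ge T/6$. From now on, sums over levels run over $\mathcal J$. By (9) and parity, $W_{<j}=\sum_{i<j}W_i$ has dimension at most $1/\rho_j$.

Put $M_j=\rho_{j+2}^{-3}$ and $M=\max_{j\in\mathcal J}M_j$. At level $j$, divide $\{1,\dots,M\}$ into $M_j$ consecutive cells of equal size. The $M_j$ are powers of two, so these partitions are nested. For each cell $I$ of level $j$, draw an independent copy $g_{j,I}$ of $G_j$. Set

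$$
\sigma_k=0,\qquad\theta_k=\sum_jg_{j,I_j(k)},
$$

where $I_j(k)$ is the cell of level $j$ containing $k$.

Consider the difference between $M^{-1}\sum\theta_k\theta_k^\top$ and the identity on $\sum_jW_j$. An entry whose higher level is $j$ has mean zero and variance at most $2/M_j$. By (9), the expected squared Frobenius norm is at most $2\sum_j\rho_{j+2}<1/4$. So $\sum\theta_k\theta_k^\top\preceq2MI$ with probability at least $3/4$. This gives (6). Its diagonal blocks also give

$$
\Big|\sum_Ib_Ig_{j,I}\Big|\le\sqrt{2M_j}\,|b|\qquad\text{for all }j\text{ and }b. \tag{10}
$$

For integers $j\ge0$, define the convex function

$$
\nu_j(y)=\mathbb E\Big\|y+\tfrac12\sum_{i>j}G_i\Big\|.
$$

For $j\in\mathcal J$ and $\zeta\in W_j$, let

$$
f_j(\zeta)=\sup\big\{\mathbb E\nu_j(y+\lambda G_j)-\nu_j(y+\lambda\zeta):\ y\in W_{<j},\ |y|\le\rho_j^{-2},\ 0\le\lambda\le4\big\}.
$$

This measures the loss from using $\zeta$ in place of a fresh Gaussian vector. The function $f_j$ is nonnegative and $4\rho_j$-Lipschitz.

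To bound $\mathbb Ef_j(G_j)$, restrict $(y,\lambda)$ to a $\rho_j$-net. This changes the expectation by $O(T\rho_j)$, and the net has logarithmic cardinality $O(\rho_j^{-1}\log(1/\rho_j))$. Each point of the net gives a centered $4\rho_j$-Lipschitz function of $G_j$. Gaussian concentration yields

$$
\mathbb Ef_j(G_j)\lesssim T\rho_j+\sqrt{\rho_j\log(1/\rho_j)}.
$$

Apply Lemma A.1 to $f_j$ with $\eta=1/M_j$ and $L=1+\log_2M_j\lesssim T^4\log(1/\rho_j)$. The failure probabilities sum to less than $1/4$. Fix a sample for which all these conclusions hold, together with (6) and (10).

Rounding a unit vector $b\in\mathbb R^{M_j}$ toward zero on this grid moves it by at most $M_j^{-1/2}$. By (10) and $\dim W_j\le M_j$, this changes both terms in Lemma A.1 by $O(\rho_j)$. Consequently, every unit vector $b$ satisfies

$$
\mathbb E_\varepsilon f_j\Big(\sum_Ib_I\varepsilon_Ig_{j,I}\Big)\lesssim T^6\rho_j^{1/3}. \tag{11}
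$$

By the choice of $\rho_1$, the right-hand sides sum to $O(1)$.

**6. The lower levels: amplitudes.** Fix a unit vector $a$, and put $w_I=\sum_{k\in I}a_k\varepsilon_k$. Then

$$
\sum_ka_k\varepsilon_k\theta_k=\sum_jz_j,\qquad z_j=\sum_Iw_Ig_{j,I}.
$$

Define the amplitude of level $j$ by $\lambda_j=(\sum_Iw_I^2)^{1/2}$. Here $I$ runs over the cells of level $j$.

Let $\mathcal F_j$ be generated by the products $\varepsilon_k\varepsilon_l$ with $k,l$ in a common cell of level $j$. Given $\mathcal F_j$, the $w_I$ have fixed moduli and independent uniform signs. So (11) gives

$$
\sum_j\mathbb E\big[f_j(z_j/\lambda_j)\,;\ \lambda_j>0\big]\lesssim1. \tag{12}
$$

With $S=\sum a_k\varepsilon_k$, we have $\lambda_j^2=\mathbb E[S^2\mid\mathcal F_j]$. As $j$ decreases, this is a martingale that starts at $1$. Let $\Omega$ be the event that it never falls below $1/4$. Stopping at its first such fall gives $\mathbb E[S^2;\Omega^c]\le1/4$. Since $\mathbb ES^4\le3$,

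$$
\tfrac34\le\mathbb E[S^2;\Omega]\le\sqrt{3\,\mathbb P(\Omega)},
$$

so $\mathbb P(\Omega)\ge3/16$. By Doob's inequality, the martingale exceeds $16$ with probability at most $1/16$. Therefore, with probability at least $1/8$, all the $\lambda_j$ lie in $[1/2,4]$.

On this event, (10) shows that $z_{<j}=\sum_{i<j}z_i$ satisfies

$$
|z_{<j}|^2\le32\sum_{i<j}M_i\le64\rho_j^{-3}\le\rho_j^{-4}.
$$

The function $\lambda\mapsto\mathbb E\nu_j(y+\lambda G_j)$ is even and convex, and its value at $1/2$ is $\nu_{j-1}(y)$. The definition of $f_j$ thus gives

$$
\nu_j(z_{<j}+z_j)\ge\nu_{j-1}(z_{<j})-f_j(z_j/\lambda_j).
$$

These inequalities telescope over $\mathcal J$ to

$$
\Big\|\sum_jz_j\Big\|\ge\nu_0(0)-\sum_jf_j(z_j/\lambda_j),\qquad\text{where }\nu_0(0)\ge T/12.
$$

Together with (12), this gives $\mathbb E\|\sum_jz_j\|\ge T/96-O(1)$, which proves (7). ∎

### A.4 Proof of Theorem 5.1

The upper bound is Corollary 4.2(c). The lower bound uses three lemmas.

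**Lemma A.2 (Penalizing a complement).** Let $\|\cdot\|$ be a continuous norm on a real Hilbert space. Let $q_0$ be a quadratic form on a finite-dimensional subspace $E$, with $0\le q_0\le\|\cdot\|^2$. For every $\delta>0$, there is a bounded quadratic form $q\le\|\cdot\|^2$ on the whole space that equals $q_0/(1+\delta)$ on $E$.

*Proof.* Write $z=z_0+z_1$ with $z_0\in E$ and $z_1\perp E$. Then

$$
q_0(z_0)\le(1+\delta)\|z\|^2+(1+\delta^{-1})\|z_1\|^2.
$$

Take $q(z)=q_0(z_0)/(1+\delta)-\Lambda|z_1|^2$ with $\Lambda$ large. ∎

**Lemma A.3 (What a quadratic certificate implies).** Let $\mathcal L(h,z)$ be a quadratic form with $\mathcal L(0,z)\ge0$ for all $z$. Suppose that $\mathcal L(h,ux)\le Du^2$ for all $h$, all real $u$ and all $x\in\mathcal X$. Then there is $P\in\mathcal P$ such that $\mathcal L(h,z)\le Dz^\top Pz$ for all $h,z$.

*Proof.* Write $\mathcal L=-h^\top Rh+2h^\top Sz+z^\top Uz$. The hypotheses give $R\succeq0$, $U\succeq0$ and $Sx\in\operatorname{ran}R$ for $x\in\mathcal X$. Since $\mathcal X$ spans $\mathbb R^d$,

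$$
\sup_h\mathcal L(h,z)=z^\top(S^\top R^+S+U)z
$$

for all $z$. This form is positive semidefinite and is at most $D$ on $\mathcal X$. ∎

**Lemma A.4 (Frequency tests).** For a linear diagonal layer, let $\Pi(\omega)$ be the Hermitian part of $-W_C^\top(i\omega I-A)^{-1}W_B$.

(a) If $D_0\ge0$ and $\frac1{2\pi}\int\hat z^*\Pi\hat z\,d\omega\le D_0\int\|z\|^2dt$ for all $z\in L^2(\mathbb R;\mathbb R^d)$, then $D_{\rm pass}\le D_0$.

(b) For all finite families $v_k\in\mathbb C^d$ and $\omega_k\in\mathbb R$,

$$
\sum_kv_k^*\Pi(\omega_k)v_k\le D_{\rm quad}\,\tau\Big(\sum_k\operatorname{Re}(v_kv_k^*)\Big).
$$

*Proof.* For (a), apply Plancherel's theorem to $z=xu$, extended by zero. Since $\|z\|\le|u|$, Lemma 3.2 applies.

For (b), let $Q(t)$ be a universal storage matrix at skip $D$. By Morandin & Hinsen (2024, Theorem 3.2 and Lemma 2.8), $Q$ is differentiable almost everywhere. Moreover, along any smooth curve $h$, each increment of $h^\top Qh$ on $(0,\infty)$ is at most the integral of its derivative.

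At a point of differentiability, put

$$
\mathcal L_t(h,z)=\tfrac12h^\top\dot Qh+h^\top Q(Ah+W_Bz)-(W_Cz)^\top h.
$$

Differentiating the dissipation inequality at constant $(x,u)$ gives $\mathcal L_t(h,ux)\le Du^2$. Also $\mathcal L_t(0,z)=0$, so Lemma A.3 applies.

Let the $z_\alpha$ be the real and imaginary parts of the signals $v_ke^{i\omega_kt}$. Let the $h_\alpha$ be the corresponding steady-state solutions of $\dot h=Ah+W_Bz$. Then $\sum z_\alpha z_\alpha^\top$ is the constant matrix $\Sigma=\sum\operatorname{Re}(v_kv_k^*)$. Summing the conclusion of Lemma A.3 over $\alpha$ gives

$$
\frac d{dt}\sum_\alpha\tfrac12h_\alpha^\top Qh_\alpha+\sum_kv_k^*\Pi(\omega_k)v_k\le D\tau(\Sigma)\qquad\text{a.e.}
$$

Integrate over $[1,t_1]$, use $Q(t_1)\succeq0$, divide by $t_1$, and let $t_1\to\infty$. ∎

**Construction of the layer.** Take the $v_k$ from Proposition 5.2 and rationally independent frequencies $\omega_k$. For $\alpha\in\mathbb C^M$, put

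$$
f_\alpha(s)=\sum_k\operatorname{Re}(\alpha_ke^{i\omega_ks}v_k).
$$

By Weyl's equidistribution theorem, $S^{-1}\int_0^S\|f_\alpha\|^2ds$ converges to the corresponding average over independent phases. By equicontinuity, the convergence is uniform on $|\alpha|=1$. Hence, for some $S$ and some $\kappa\gtrsim T(\mathcal X)^2$,

$$
\frac1S\int_0^S\|f_\alpha\|^2ds\ge2\kappa|\alpha|^2\qquad\text{for all }\alpha.
$$

Lemma A.2 gives a bounded quadratic form $q$ on $L^2([0,S];\mathbb R^d)$ with

$$
q(f)\le\frac1S\int_0^S\|f\|^2ds,\qquad q(f_\alpha)=\kappa|\alpha|^2.
$$

Choose a Gaussian probability density $\psi$ with $|\hat\psi(\omega_k)|^2\ge1/2$ for all $k$. Define a Hermitian matrix $\Pi_0(\omega)$ by

$$
\xi^*\Pi_0(\omega)\xi=|\hat\psi(\omega)|^2\big[q(\operatorname{Re}(\xi e^{i\omega\cdot}))+q(\operatorname{Im}(\xi e^{i\omega\cdot}))\big].
$$

Then $v_k^*\Pi_0(\omega_k)v_k\ge\kappa$. Plancherel's theorem and Jensen's inequality give

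$$
\frac1{2\pi}\int\hat z^*\Pi_0\hat z\,d\omega=\int q\big((\psi*z)(t+\cdot)\big)\,dt\le\int\|z\|^2dt.
$$

It remains to approximate $\Pi_0$ by the symbol of a layer. The function $\Pi_0$ is continuous, vanishes at infinity, and satisfies $\Pi_0(-\omega)=\overline{\Pi_0(\omega)}$. It is therefore a uniform limit of Fourier transforms of real integrable kernels $k$ with $k(-t)=k(t)^\top$. Each such transform is the Hermitian part of the transform of $2k\mathbf 1_{t>0}$.

By the Weierstrass theorem, finite sums $\sum_{l\ge1}R_le^{-lt}$ are dense in $L^1((0,\infty);\mathbb R^{d\times d})$. Each such sum equals $-W_C^\top e^{tA}W_B$ for suitable $W_B,W_C$ and $A=\operatorname{diag}(-I_d,-2I_d,\dots)$.

So some linear diagonal layer has $\Pi$ as uniformly close to $\Pi_0$ as we wish. Lemma A.4 then gives $D_{\rm pass}\le2$ and $D_{\rm quad}\ge\kappa/2$. Theorem 4.1 shows that $D_{\rm pass}>0$. ∎

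### A.5 Proof of Proposition 5.3

By Kashin (1977), there are an absolute $c_2>0$ and a subspace $E\subset\mathbb R^N$ of dimension at least $N/2$ on which $\|z\|_1^2\ge2c_2N|z|^2$. Lemma A.2 gives a symmetric matrix $\Phi$ with $z^\top\Phi z\le\|z\|_1^2$ everywhere and $z^\top\Phi z=c_2N|z|^2$ on $E$.

Take $A=-I$, $W_B=I$ and $W_C=-\Phi$, so that $\Pi(\omega)=\Phi/(1+\omega^2)$. With $h=(e^{-t}\mathbf 1_{t>0})*z$, the left side of Lemma A.4(a) is

$$
\int h^\top\Phi h\,dt\le\int\|h\|_1^2\,dt\le\int\|z\|_1^2\,dt.
$$

Hence $D_{\rm pass}\le1$. Now apply Lemma A.4(b) to an orthonormal basis of $E$, with all $\omega_k=0$. Since $\tau(I)=N$, we obtain $D_{\rm quad}\ge c_2N/2$. Again $D_{\rm pass}>0$ by Theorem 4.1. ∎

### A.6 Proof of Theorem 6.1

Write $T=T(\mathcal X)$, $t_k=\Delta_1+\dots+\Delta_k$ and $\Gamma(t)=W_C^\top e^{tA}W_B$. With $z_k=x_ku_k$, the supply from rest is $\mathcal E(z)+D\sum u_k^2$, where

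$$
\mathcal E(z)=\sum_{j\le k}\Delta_j\,z_k^\top\Gamma(t_k-t_j)z_j.
$$

**Upper bound.** We first show that every $z\in(\mathbb R^d)^n$ satisfies

$$
\mathcal E(z)+D_{\rm pass}\sum_k\|z_k\|^2\ge0.
$$

If $\mathcal X$ is a symmetric convex body, take $u_k=\|z_k\|$. If instead $\Gamma(0)=0$, choose independent random pairs $(x_k,u_k)$ with $|u_k|=\|z_k\|$ and $\mathbb E\,x_ku_k=z_k$. The form $\mathcal E$ has no diagonal terms, so its expectation is $\mathcal E(z)$.

Apply this inequality to $\sum_i\gamma_iz^i$, for any finite family of sequences $z^i$. Lemma 3.3(a) gives

$$
\sum_i\mathcal E(z^i)+D_{\rm pass}T^2\sum_k\tau\Big(\sum_iz_k^i(z_k^i)^\top\Big)\ge0.
$$

Let $D>T^2D_{\rm pass}$. As in Appendix A.2, we use the minimax theorem and compactness, now on $\mathcal P^n$, and add a positive definite form. This gives $P_k'\in D\mathcal P$ such that $\mathcal E(z)+\sum z_k^\top P_k'z_k$ is positive definite.

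Along $h_{i+1}=e^{\Delta_iA}h_i+\Delta_iW_Bz_i$ with $h_k=h$, define

$$
V_k(h)=\sup_{z_k,\dots,z_n}\ -\sum_{i=k}^n\big[(W_Cz_i)^\top h_{i+1}+z_i^\top P_i'z_i\big],\qquad V_{n+1}=0.
$$

The objective is a quadratic form in $(h,z)$ that is strictly concave in $z$ and vanishes at $z=0$. Hence $V_k$ is a finite positive semidefinite quadratic form. The dynamic programming inequality at $z_k=x_ku_k$ gives the required dissipation inequality.

**Lower bound.** Fix a small $\delta>0$. Choose $\Sigma$ with $\tau(\Sigma)=1$ and $\mathbb E\|G_\Sigma\|^2\ge(1-\delta)T^2$. Let $U$ be a $d\times p$ matrix whose columns are independent copies of $G_\Sigma$. For large $p$, the law of large numbers gives $\mathbb E\tau(UU^\top)<(1+\delta)p$.

Now take $m$ independent copies of $U$. For large $m$, the uniform law of large numbers on the unit sphere of $\mathbb R^p$ gives a sample with

$$
\sum_{i=1}^m\tau(U_iU_i^\top)\le(1+\delta)mp,\qquad\sum_{i=1}^m\|U_ia\|^2\ge(1-2\delta)mT^2|a|^2\quad\text{for all }a.
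$$

Lemma A.2 gives a form $q\le\sum\|z_i\|^2$ on $(\mathbb R^d)^m$ such that

$$
q(U_1a,\dots,U_ma)\ge(1-3\delta)mT^2|a|^2.
$$

We next remove the diagonal terms. Take a horizon $n=mL$, divided into $m$ blocks of length $L$, and let $\bar z_i$ be the average of $z$ over block $i$. The form $Lq(\bar z)$ is at most $\sum_k\|z_k\|^2$, and its $d\times d$ diagonal blocks tend to zero as $L\to\infty$. Let $q'$ be this form with those diagonal blocks deleted.

For $\alpha\le p$, let $z^\alpha$ be the sequence that equals the $\alpha$-th column of $U_i$ throughout block $i$. For large $L$,

$$
q'(z)\le(1+\delta)\sum_k\|z_k\|^2,\qquad q'(z^\alpha)\ge(1-4\delta)nT^2.
$$

Choose rationally independent steps, so that the lags $t_k-t_j$ with $j<k$ are distinct. By polynomial interpolation in $e^{-t}$, a finite sum $\Gamma(t)=\sum_{l\ge1}R_le^{-lt}$ can take any prescribed values at these lags and at $0$. We can thus arrange $\Gamma(0)=0$ and $\mathcal E=-q'$. The resulting diagonal scan has $D_{\rm pass}\le1+\delta$.

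Suppose that this scan has a quadratic storage at skip $D$. With $h^+=e^{\Delta_kA}h+\Delta_kW_Bz$, put

$$
\mathcal L_k(h,z)=V_{k+1}(h^+)-V_k(h)-(W_Cz)^\top h^+.
$$

Since $\Gamma(0)=0$, we have $\mathcal L_k(0,z)\ge0$, so Lemma A.3 applies. Summing its conclusion along the trajectories from rest driven by the $z^\alpha$ gives

$$
(1-4\delta)npT^2\le\sum_\alpha q'(z^\alpha)\le DL\sum_i\tau(U_iU_i^\top)\le D(1+\delta)np.
$$

Thus $D_{\rm quad}>0$, and the upper bound gives $D_{\rm pass}>0$. The ratio is at least $(1-4\delta)(1+\delta)^{-2}T^2$. Let $\delta\to0$. ∎

### A.7 Proof of Theorem 6.2

**Construction.** Let $(S_{ij})$ be a symmetric Hadamard matrix of order $m$, where $m$ is a power of two. Choose rationally independent steps

$$
s_1,\dots,s_m\in\big[\Delta_-,\ \min(\Delta_+,\tfrac54\Delta_-)\big].
$$

Put $\mu=3\Delta_+/\Delta_-$. Choose a continuous function $\Gamma_0$ on $[0,\infty)$ with the following properties:

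- $\Gamma_0(0)=\mu$, and $\Gamma_0(s_i+s_j)=S_{ij}$ for all $i,j$.
- On $[\Delta_-,\infty)$, we have $|\Gamma_0|\le1$, and $\Gamma_0$ vanishes outside $[1.9\Delta_-,2.6\Delta_-]$.

The Weierstrass theorem, applied to $e^t\Gamma_0(t)$ as a function of $e^{-t}$, gives a finite sum $\Gamma(t)=\sum_{l\ge1}r_le^{-lt}$ with

$$
|\Gamma(t)-\Gamma_0(t)|\le\tfrac12(1-e^{-\Delta_-})e^{-t}.
$$

Write $\Gamma(t)=W_C^\top e^{tA}W_B$ with $A$ diagonal.

**Passivity.** In any schedule, the times $t_k=\Delta_1+\dots+\Delta_k$ are separated by at least $\Delta_-$. The matrix $(\Gamma_0(t_k-t_j))_{j<k}$ therefore has at most one nonzero entry in each row and each column, so its norm is at most $1$. The matrix $((\Gamma-\Gamma_0)(t_k-t_j))_{j\le k}$ has absolute row and column sums at most $1/2$. At $D=0$, the supply from rest thus satisfies

$$
\sum_ku_ky_k=\sum_{j\le k}u_k\Gamma(t_k-t_j)\Delta_ju_j\ge\big(\mu\Delta_--\tfrac32\Delta_+\big)\sum_ku_k^2\ge\Delta_+\sum_ku_k^2.
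$$

The proof of Lemma 3.2, with $D_0=-\Delta_+$, gives a universal storage at $D=0$.

**Failure of quadratic storage.** Let $(V_k)$ be a quadratic storage at skip $D$, and put $D'=D+(\mu+1)\Delta_+$.

Start from rest. Apply the input $1$ with step $\Delta_-$, and then the input $0$ with step $s_j$. The resulting state $a_j=\Delta_-e^{s_jA}W_B$ satisfies $V_3(a_j)\le D'$.

A third step of size $s_i$ from any state $h$, together with $V_4\ge0$, gives

$$
0\le V_3(h)+u\,W_C^\top e^{s_iA}h+D'u^2\qquad\text{for all }u.
$$

Hence $|W_C^\top e^{s_iA}h|\le2\sqrt{D'V_3(h)}$.

Take $h^{(i)}=\sum_jS_{ij}a_j$. For every $i$,

$$
W_C^\top e^{s_iA}h^{(i)}=\Delta_-\sum_jS_{ij}\Gamma(s_i+s_j)\ge\Delta_-m/2.
$$

Because $V_3$ is quadratic and the columns of $S$ are orthogonal,

$$
\sum_iV_3(h^{(i)})=m\sum_jV_3(a_j)\le m^2D'.
$$

So $V_3(h^{(i)})\le mD'$ for some $i$, and therefore $\Delta_-m/2\le2D'\sqrt m$. We conclude that

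$$
D_{\rm quad}\ge\tfrac14\Delta_-\sqrt m-(\mu+1)\Delta_+,
$$

which exceeds $R$ for large $m$. ∎
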